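\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rmrk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\sprod}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\elog}{\eps_{\mathsf{log}}}
\newcommand{\estop}{\eps_{\mathsf{stop}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tK}{\tilde{\mathcal{K}}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\Popt}{\mathcal{P}_\eta^*}
\newcommand{\V}{V_{\mathcal{C}}^{\eta}}

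\title{A short proof of the error bound for multi-marginal optimal transport with an approximate Gibbs kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-marginal Sinkhorn algorithm can be made much cheaper by approximating the Gibbs kernel. Str\"ossner and Kressner bounded the error in the entropic transport cost that results from this approximation and from stopping the iteration early. In this work, we give a short, self-contained proof of their bound. We truncate the scaling parameters from below and apply the inequality $x\log(x/y)\geq x-y$. The argument needs no stability estimate for transport plans, no continuity bound for the entropy and no rounding. Once at least one Sinkhorn step has been performed, it also gives a smaller bound, which is linear in the kernel error.
\end{abstract}

\section{Introduction}

Discrete multi-marginal optimal transport asks for a non-negative tensor $\cP$ with $m$ prescribed marginals whose cost $\sprod{\cC}{\cP}$ is as small as possible. With an entropy term of weight $\eta>0$, the solution becomes a diagonal scaling of the Gibbs kernel $\cK=\exp(-\cC/\eta)$, which the Sinkhorn algorithm approximates iteratively~\cite{Cuturi13,Benamou15}. Since $\cK$ has exponentially many entries in $m$, it is attractive to run the algorithm on a structured approximation $\tK$. One then has to know how far the entropic cost of the computed plan is from the optimal value.

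For $m=2$, this question was answered by Altschuler et al.~\cite[Theorem~5]{Altschuler19}, and an asymptotic result for general $m$ is contained in~\cite{Altschuler23}. Str\"ossner and Kressner~\cite[Theorem~2]{SK} proved an explicit bound for every $m$. Following~\cite{Altschuler19}, they introduce the exact scaling of $\tK$ as an intermediate plan and split the error into four terms. Their estimates rest on three separate results: the Lipschitz dependence of the exact scaling on the logarithm of the kernel, a continuity bound for the entropy~\cite{Ho10}, and a bound for the Hausdorff distance between transport polytopes obtained from a rounding algorithm~\cite{Altschuler17,Lin22}. Another way to move a plan to different marginals is the shadow of Eckstein and Nutz~\cite{Eckstein22}, which they analyze with the data processing inequality. Their entropy is taken relative to the product of the marginals, so that a continuity bound for the entropy is still needed to reach the present setting.

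The contribution of this work is a proof that uses none of these results and constructs no intermediate plan with corrected marginals. Lemma~\ref{lem:comparison} shows by a direct computation that a scaling of $\cK$ or $\tK$ cannot cost much more than any plan with similar marginals. Both the optimal and the computed plan are such scalings. Applying the lemma to them in both orders gives the bound of~\cite{SK}, with its original constants, in Theorem~\ref{thm:main}. The lemma also yields the companion result for the unregularized cost, which we include as Theorem~\ref{thm:unregularized}.

Two ideas in the proof have appeared before. Dvurechensky et al.~\cite[Lemmas~1 and~2]{Dvurechensky18} bound the error in the dual objective by the oscillation of the scaling parameters times the marginal error. Their bound on the oscillation blows up when a marginal has a small entry. Truncation removes this dependence. It was used by Straszak and Vishnoi~\cite[Theorems~4.1 and~5.1]{Straszak19} to obtain bounded, nearly optimal dual solutions of maximum entropy problems and to deduce stability. They treat general polytopes by polyhedral arguments and obtain asymptotic bounds. For tensor scaling, the truncation is just an elementwise maximum, and its effect can be read off entry by entry.

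Section~\ref{sec:setting} recalls the regularized problem and the algorithm. The error bounds are stated and proved in Section~\ref{sec:error}, and Section~\ref{sec:conclusion} gives a brief summary.

\subsection{Notation}

All tensors have size $n_1\times\dots\times n_m$, where $m\geq2$ and $n_k\geq2$. Their number of entries is thus $N=n_1\cdots n_m\geq4$. The norms $\norm{\cdot}_1$, $\norm{\cdot}_\infty$ and the inner product $\sprod{\cdot}{\cdot}$ are those of $\R^N$. Products $\circ$, quotients, inequalities, $\exp$ and $\log$ are understood elementwise, with $0\log0=0$. A probability tensor is a non-negative tensor whose entries sum to one. The marginal $r_k(\cX)\in\R^{n_k}$ is obtained by summing $\cX$ over all indices but the $k$th. For vectors $\beta_k\in\R^{n_k}$, we write $\beta_1\oplus\dots\oplus\beta_m$ for the tensor whose entry at $I=(i_1,\dots,i_m)$ is $\sum_k(\beta_k)_{i_k}$. Then
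\begin{equation}\label{eq:adjoint}
\sprod{\cX}{\beta_1\oplus\dots\oplus\beta_m}=\sum_{k=1}^m\sprod{r_k(\cX)}{\beta_k}.
\end{equation}
We call $\cT\circ\exp(\beta_1\oplus\dots\oplus\beta_m)$ a scaling of $\cT$ with scaling parameters $\beta_1,\dots,\beta_m$.

\section{Entropic optimal transport and tensor scaling}\label{sec:setting}

\subsection{Regularized problem}

Fix strictly positive probability vectors $r_k\in\R^{n_k}$, a cost tensor $\cC\geq0$ and $\eta>0$. Let $B(r_1,\dots,r_m)$ be the set of tensors $\cP\geq0$ with $r_k(\cP)=r_k$ for all $k$. The entropic transport cost of a non-negative tensor is
\[
\V(\cP)=\sprod{\cC}{\cP}-\eta H(\cP),\qquad\text{where } H(\cP)=-\sprod{\cP}{\log\cP}.
\]
Recall that $0\leq H\leq\log N$ on probability tensors. With $\cK=\exp(-\cC/\eta)$, we abbreviate
\[
W(\cP)=\V(\cP)/\eta=\sprod{\cP}{\log(\cP/\cK)},\qquad c=\norm{\cC}_\infty/\eta,
\]
so that $e^{-c}\leq\cK\leq1$.

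By compactness and strict convexity, $\V$ has a unique minimizer $\Popt$ in $B(r_1,\dots,r_m)$. It is a standard fact that $\Popt$ is a scaling of $\cK$~\cite{Benamou15}. Indeed, $\Popt$ is strictly positive, because $x\log x$ has slope $-\infty$ at zero and the positive tensor $r_1\otimes\dots\otimes r_m$ is feasible. By the Lagrange multiplier rule and~\eqref{eq:adjoint}, the gradient $1+\log(\Popt/\cK)$ of $W$ then has the form $\beta_1\oplus\dots\oplus\beta_m$.

\subsection{Sinkhorn algorithm with an approximate kernel}

Algorithm~\ref{alg:sinkhorn} is the method analyzed in~\cite[Algorithm~3]{SK}. The rule for selecting the index $k$ is irrelevant for us. The output $\tP$ is a scaling of $\tK$. Since every update makes one marginal exact, $\tP$ is a probability tensor, except possibly when the algorithm stops at once and returns $\tK$.

\begin{algorithm}[H]
\caption{Sinkhorn scaling of an approximate Gibbs kernel}\label{alg:sinkhorn}
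\begin{algorithmic}[1]
\State \textbf{Input:} tensor $\tK>0$, marginals $r_1,\dots,r_m$, tolerance $\estop>0$
\State \textbf{Output:} tensor $\tP$
\State $\tP\gets\tK$
\While{$\sum_{k=1}^m\norm{r_k(\tP)-r_k}_1>\estop$}
\State Select $k\in\{1,\dots,m\}$ and set $v=r_k/r_k(\tP)$.
\State Multiply every entry $\tP_{i_1,\dots,i_m}$ by $v_{i_k}$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Impact of kernel and marginal errors}\label{sec:error}

The following lemma handles both sources of error at once. Its parameter $L$ is the depth at which the scaling parameters are truncated.

\begin{lemma}\label{lem:comparison}
Let $\cP$ and $\cQ$ be probability tensors with $\sum_{k=1}^m\norm{r_k(\cP)-r_k(\cQ)}_1\leq\delta$. Suppose that $\cP$ is a scaling of a tensor $\cT>0$ with $\norm{\log\cK-\log\cT}_\infty\leq\eps$. Then, for every $L\geq0$,
\[
W(\cP)-W(\cQ)\leq2\eps+\tfrac12L\delta+(N-1)e^{c-L}.
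\]
\end{lemma}

\begin{proof}
Subtracting $\eps$ from the first scaling parameter of $\cP$, we obtain $\Phi=\beta_1\oplus\dots\oplus\beta_m$ with
\[
\Phi\leq\log(\cP/\cK)\leq\Phi+2\eps.
\]
Let $b_k$ be the largest entry of $\beta_k$. Since $\cP/\cK\leq e^c$, we have $\sum_kb_k=\max_I\Phi_I\leq c$. Define
\[
\psi_k=\max(\beta_k,\,b_k-L),\qquad\Psi=\psi_1\oplus\dots\oplus\psi_m\geq\Phi.
\]
If $\Psi_I=\Phi_I$, then $\cK_Ie^{\Psi_I}\leq\cP_I$. This includes an index $I$ that maximizes $\Phi$. If $\Psi_I\neq\Phi_I$, then one summand of $\Psi_I$ equals $b_k-L$, so that $\Psi_I\leq c-L$ and $\cK_Ie^{\Psi_I}\leq e^{c-L}$. Summing the inequality $x\log(x/y)\geq x-y$ with $x=\cQ_I$ and $y=\cK_Ie^{\Psi_I}$ therefore gives
\[
W(\cQ)-\sprod{\cQ}{\Psi}\geq1-\sum_I\cK_Ie^{\Psi_I}\geq-(N-1)e^{c-L}.
\]
On the other hand, $\log(\cP/\cK)\leq\Psi+2\eps$ gives $W(\cP)-\sprod{\cP}{\Psi}\leq2\eps$. It remains to bound $\sprod{\cP-\cQ}{\Psi}$. The entries of $r_k(\cP)-r_k(\cQ)$ sum to zero, and those of $\psi_k$ lie in $[b_k-L,b_k]$. Hence, by~\eqref{eq:adjoint},
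\[
\sprod{\cP-\cQ}{\Psi}=\sum_{k=1}^m\sprod{r_k(\cP)-r_k(\cQ)}{\psi_k-b_k+\tfrac12L}\leq\tfrac12L\delta.\qedhere
\]
\end{proof}

We will truncate at the depth
\[
\Lambda=c+\log\frac{N-1}{\estop},\qquad\text{for which}\qquad(N-1)e^{c-\Lambda}=\estop.
\]
The next theorem contains~\cite[Theorem~2]{SK}. Its condition $\Lambda\geq1$ holds for every tolerance $\estop\leq(N-1)/e$, and in particular for $\estop\leq1$. This condition is implicit in~\cite{SK}; see the remark after the proof.

\begin{theorem}\label{thm:main}
Let $\tK>0$ satisfy $\norm{\log\cK-\log\tK}_\infty\leq\elog\leq1$, and let $\tP$ be the output of Algorithm~\ref{alg:sinkhorn} for a tolerance $\estop$ with $\Lambda\geq1$. Then $\abs{\V(\Popt)-\V(\tP)}\leq\eps_V$, where
\[
\eps_V=\eta\Big(\elog\Big(2+\log\frac2{\elog}\Big)+\frac{\elog}2\log(N-1)+2\estop\log\frac{N-1}{\estop}\Big)+(\elog+2\estop)\norm{\cC}_\infty.
\]
If $\norm{\tP}_1=1$, which holds as soon as one update has been performed, then even
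\begin{equation}\label{eq:improved}
\abs{\V(\Popt)-\V(\tP)}\leq\eta\big(2\elog+(1+\tfrac12\Lambda)\estop\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\norm{\tP}_1=1$. Apply Lemma~\ref{lem:comparison} with $\eps=\elog$, $\delta=\estop$ and $L=\Lambda$, first to $(\cP,\cQ,\cT)=(\tP,\Popt,\tK)$ and then to $(\cP,\cQ,\cT)=(\Popt,\tP,\cK)$. This gives~\eqref{eq:improved}. The bound $\eps_V$ follows, because $1+\frac12\Lambda\leq2\Lambda$ and, after dropping non-negative terms,
\begin{equation}\label{eq:target}
\eps_V/\eta\geq(2+\log2)\elog+2\Lambda\estop.
\end{equation}

\paragraph{Termination without an update:}
The proof in~\cite{SK} assumes $\norm{\tP}_1=1$. For completeness, we also check the remaining case $\tP=\tK$. Put $M=\norm{\tK}_1$, $\cQ=\tK/M$ and $\cE=\log(\tK/\cK)$, so that
\[
W(\tK)=M\sprod{\cQ}{\cE},\qquad W(\cQ)=\sprod{\cQ}{\cE}-\log M,\qquad\abs{\sprod{\cQ}{\cE}}\leq\elog.
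\]
Every marginal of $\tK$ sums to $M$. The stopping criterion thus implies
\begin{equation}\label{eq:mass}
\abs{M-1}\leq\frac{\estop}{m}\leq\frac{\estop}2,\qquad\sum_{k=1}^m\norm{r_k(\cQ)-r_k}_1\leq m\abs{M-1}+\estop\leq2\estop.
\end{equation}
If $\estop\leq\frac12$, then $\abs{M-1}\leq\frac14$ and $\abs{W(\tK)-W(\cQ)}\leq\frac14\elog+\frac23\estop$. Since $\cQ$ is a scaling of $\tK$, the lemma gives $\abs{W(\cQ)-W(\Popt)}\leq2\elog+(1+\Lambda)\estop$ as above. The sum of these bounds is at most the right-hand side of~\eqref{eq:target}, because $\Lambda\geq\log6>\frac53$.

If $\estop>\frac12$, it is enough to bound each cost separately:
\[
\abs{W(\tK)}\leq\elog+\tfrac12\estop,\qquad\abs{W(\Popt)}\leq c+\log N=\Lambda+\log\frac{N\estop}{N-1}\leq\Lambda+\tfrac43\estop-1.
\]
Their sum is at most $\elog+\Lambda+2\estop-1\leq\elog+2\Lambda\estop$, because $(\Lambda-1)(2\estop-1)\geq0$.
\end{proof}

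\begin{rmrk}
The statement in~\cite{SK} does not restrict $\estop$. Some restriction is necessary, since $\eps_V\to-\infty$ as $\estop\to\infty$. The proof given there replaces the argument of
\[
\omega(x)=x\norm{\cC}_\infty+\eta x\log\big(2(N-1)/x\big)
\]
by its upper bound $2\estop$, which uses that $\omega$ is non-decreasing up to this point. As $\omega$ is concave and $\omega'(2\estop)=\eta(\Lambda-1)$, this is exactly the condition $\Lambda\geq1$.
\end{rmrk}

We finally recover~\cite[Theorem~3]{SK}, which concerns the unregularized cost of a feasible plan $\hat{\cP}$ obtained by rounding $\tP$. For $k=1,\dots,m$ in turn, the rounding algorithm scales down each mode-$k$ slice whose sum exceeds the corresponding entry of $r_k$, until the two agree. It then adds a non-negative rank-one tensor such that the result $\hat{\cP}$ lies in $B(r_1,\dots,r_m)$; see~\cite{Altschuler17,Lin22}.

\begin{theorem}\label{thm:unregularized}
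Let $\tK$ be as in Theorem~\ref{thm:main}, and let $\hat{\cP}$ be the rounded output of Algorithm~\ref{alg:sinkhorn} for any $\estop>0$. Then every $\cP^*\in B(r_1,\dots,r_m)$ satisfies
\[
\sprod{\cC}{\hat{\cP}}-\sprod{\cC}{\cP^*}\leq2\eta\elog+2\eta\log N+4\norm{\cC}_\infty\estop.
\]
\end{theorem}

\begin{proof}
The left-hand side is at most $\norm{\cC}_\infty$, so we may assume $\estop\leq\frac14$. The bounds~\eqref{eq:mass} hold for $M=\norm{\tP}_1$ and $\cQ=\tP/M$. Lemma~\ref{lem:comparison} for the pair $(\cQ,\cP^*)$ with $L=c+\log N$, together with $0\leq H\leq\log N$, yields
\[
\sprod{\cC}{\cQ-\cP^*}\leq2\eta\elog+\norm{\cC}_\infty\estop+\eta(\estop\log N+1+\log N).
\]
The last term is at most $2\eta\log N$, because $\frac34\log4>1$. The $k$th rounding step acts on a tensor bounded above by $\tP$ and hence removes mass at most $\norm{r_k(\tP)-r_k}_1$. The tensor added at the end therefore has mass at most $\estop+\abs{M-1}$. Consequently,
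\[
\sprod{\cC}{\hat{\cP}-\cQ}\leq(\estop+2\abs{M-1})\norm{\cC}_\infty\leq2\norm{\cC}_\infty\estop.
\]
Adding the two estimates proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The error bound of Str\"ossner and Kressner follows from one elementary inequality between the costs of two plans, applied in both directions. The plans themselves never have to be shown to be close. This also explains the gain in~\eqref{eq:improved}, where approximating the Gibbs kernel contributes only $2\eta\elog$. The additional terms of order $\eta\elog\log(N/\elog)$ and $\elog\norm{\cC}_\infty$ in $\eps_V$ arose from estimating the distance between two plans before comparing their costs.

\end{document}
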